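# When Do Graph Transformers Transfer from Random Subgraphs? A Resistance Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

A standard way to train a Graph Transformer (GT) on a large graph is to keep a random fraction $\alpha$ of the nodes and train on the induced subgraph. Existing justifications give sufficient conditions, usually through a manifold or graphon model. We give a condition that is necessary and sufficient and uses no limit model. Assume that sampled degrees are at least polylogarithmic. Then graph filters of all orders transfer if and only if the graph has no electrical bottlenecks at rate $\alpha$, apart from a set that is rarely sampled and electrically redundant. The equivalence holds at all failure probabilities below a fixed constant, with accuracy parameters that match polynomially up to logarithms. It determines the critical sampling rate of every graph, within polylogarithmic factors, by a formula in effective resistances between neighborhoods. GTs with convolutional positional encodings inherit the guarantee, with error independent of the filter order and the spectral gap. We also show that transferability is not monotone in the size of the training graph.

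## 1 Introduction

Graph Transformers combine attention with positional encodings (PEs) that describe the graph. Their cost makes it attractive to train on a small graph and deploy on a large one. Porras-Valenzuela et al. (2026) show that a GT inherits size-transferability from its PEs when the graphs are sampled from a manifold. Their benchmark experiments follow a different procedure: they draw nodes uniformly from a given network and train on the induced subgraph. The manifold hypothesis connects the two settings, and they list it as a limitation.

This raises the question of which graphs can be subsampled, and how far. For filters of fixed order, it suffices that every node keeps many neighbors. A global PE, however, needs filters whose order is about the inverse spectral gap, and errors accumulated hop by hop give no useful bound at that order. The difficulty is real. Two cliques of size $D$ joined by a perfect matching fall apart when $\alpha\ll D^{-1/2}$, although their degrees remain accurate down to $\alpha\approx D^{-1}\log D$.

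We identify all obstructions of this kind.

- **[C1]** We characterize the graphs on which filters of all orders transfer from a uniform sample (Theorem 1). There are two obstructions: edges whose neighborhood resistance is not small compared with $\alpha^2$, and nodes whose leverage is not small compared with $\alpha$.

- **[C2]** We determine the critical sampling rate of every graph up to polylogarithmic factors (Corollary 2). The formula is computable in polynomial time.

We then apply the characterization to architectures and to specific graphs.

- **[C3]** We bound the transfer error of eigenvector PEs, and of deep GTs with convolutional PEs and dense or neighborhood attention (Section 5).

- **[C4]** We evaluate the criterion on several graph families, including one where a larger sample transfers worse than a smaller one (Section 6).

## 2 Related Work

Transferability has been studied through graphons (Ruiz et al., 2020; Zhu et al., 2026), graphops (Le & Jegelka, 2023) and manifolds (Porras-Valenzuela et al., 2026). Following Levie et al. (2021), we measure how far filtering is from commuting with sampling. Koke et al. (2026) compare graphs of different resolutions through their resolvents.

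The closest estimates at long range are geometric. García Trillos et al. (2025) control eigenpairs on manifolds by bounding a residual in a dual energy norm, an idea we also use. Divol (2026) extends their method to measures satisfying doubling and Poincaré inequalities. Without geometry, Bahmani et al. (2016) bound algebraic connectivity under site percolation, and Chen et al. (2022) show that expanders of large degree survive node sampling. These results give sufficient conditions. We know of no earlier criterion with a converse for each individual graph.

Effective resistances govern edge sampling (Spielman & Srivastava, 2011), including sparsification on a subspace (Li & Schild, 2018). Resistances between nodes are often dominated by the degrees (von Luxburg et al., 2014), so we use resistances between neighborhoods. Our concentration step follows the decoupling method for random submatrices (Tropp, 2008). Our converse isolates small sets that boost the probability of an event, in the spirit of Friedgut (1999).

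## 3 Graph Transformers on Sampled Subgraphs

**Preliminary notation.** Let $G=(V,E)$ be a simple graph with $N$ nodes, degrees $d_u$ and minimum degree $D\ge1$. It need not be connected. Put $\ell=\log N$. The letters $c,C$ denote positive absolute constants, and $N$ exceeds an absolute constant.

For a signal $f$, let $Pf(u)$ be the mean of $f$ over the neighbors of $u$. The Laplacian is $L=I-P$ and the lazy walk is $W=(I+P)/2$. The norm and energy are
$$\|f\|^2=\sum_ud_uf(u)^2,\qquad \mathcal E(f)=\langle f,Lf\rangle=\sum_{uv\in E}(f(u)-f(v))^2 .$$

**Sampling.** The set $S$ contains each node independently with probability $\alpha$. Restriction to $S$ is denoted by $\iota$. Hats mark the operators of the induced subgraph $G[S]$. Its squared norm $\|\cdot\|_S^2$ and energy $\hat{\mathcal E}$ are defined as above and multiplied by $\alpha^{-2}$.

**Architecture.** Node features $\mathbf z_u$ lie in the unit ball of $\mathbb R^q$. Fix $\kappa\geq 1$. A layer replaces $\mathbf z_u$ by $\rho(\mathbf z_u,\mathbf y_u)$, where $\rho$ is a $\kappa$-Lipschitz map into the unit ball. In a convolutional layer,
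$$\mathbf y_u=\sum_{k\ge0}\mathbf H_k(W^k\mathbf z)_u,\qquad \sum_k\|\mathbf H_k\|\le\kappa ,$$
with no restriction on the order. In an attention layer,
$$\mathbf y_u=\frac{\sum_v e^{\langle \mathbf Q\mathbf z_u,\mathbf K\mathbf z_v\rangle}\mathbf V\mathbf z_v}{\sum_v e^{\langle \mathbf Q\mathbf z_u,\mathbf K\mathbf z_v\rangle}},\qquad \|\mathbf Q\|,\|\mathbf K\|,\|\mathbf V\|\le\kappa,$$
where $v$ ranges over all nodes or over the neighbors of $u$.

A GT is a composition of such layers. This covers graph neural network (GNN) encoders, including RPEARL (Kanatsoulis et al., 2025) for a fixed draw of bounded random inputs. On $G[S]$ the GT uses the same weights and the restricted input.

## 4 Transferability Analysis via an Electrical Perspective

### 4.1 Transferable filters

A sample cannot represent every signal, since a signal may vanish on $S$. We therefore consider signals $Pg$ that have been averaged once. They include all signals with Laplacian frequencies at most $1/2$, at the cost of a factor $2$ in norm.

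**Definition 1 (Transfer error).** Let
$$\operatorname{Err}(S)=\sup_{k\ge0}\ \sup_{\|g\|\le1}\ \big\|\hat W^k\iota Pg-\iota W^kPg\big\|_S .$$
Set $\operatorname{Err}(S)=\infty$ if $G[S]$ is empty or has an isolated node.

Heat kernels and PageRank filters are mixtures of the powers $W^k$, so they are controlled at every scale.

### 4.2 Bottlenecks

**Definition 2 (Neighborhood resistance and node leverage).** Let
$$\tau(G)=\max_{uv\in E}\ \sup_{\mathcal E(g)\le1}(Pg(u)-Pg(v))^2,\qquad 
\sigma(G)=\max_{u}\ \sup_{\mathcal E(g)\le1}\sum_{v\sim u}(Pg(u)-Pg(v))^2,$$
and
$$\alpha_*(G)=\max\big\{1/D,\ \sigma(G),\ \sqrt{\tau(G)}\big\}.$$

The first supremum is the effective resistance met by a unit current that enters uniformly at the neighbors of $u$ and leaves uniformly at those of $v$. The second is the top eigenvalue of the Gram matrix of these currents. Both can be computed from a Laplacian pseudoinverse. Since $\mathcal E(Pg)\le\mathcal E(g)$, we have $\alpha_*\le1$.

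**Definition 3 (Robust graph).** The graph $G$ is *$(\alpha,\theta,\delta)$-robust* if deleting a node set $X$ and an edge set $F$ leaves a graph $G'$, with node set $V'$ and energy $\mathcal E'$, such that:

- **(R1)** $\alpha|X|+\alpha^2|F|\le\delta$, and each node of $V'$ loses at most $2/\alpha$ neighbors.
- **(R2)** $\tau(G')\le\theta\alpha^2$ and $\sigma(G')\le\theta\alpha$.
- **(R3)** Every signal $f$ on $V'$ has an extension $\tilde f$ to $V$ with $\mathcal E(\tilde f)\le(1+\theta)\mathcal E'(f)$.

Thus the deleted part is rarely sampled, the remainder has no bottlenecks, and the deletion barely changes the electrical network.

### 4.3 The characterization

**Theorem 1 (Transferability is equivalent to robustness).**

**(a)** *If $G$ is $(\alpha,\theta,\delta)$-robust and $(\alpha D)^{-1}\le\theta\le c/\ell^2$, then*
$$\Pr\big[\operatorname{Err}(S)\le C\ell\sqrt\theta\,\big]\ge1-\delta-N^{-9}.$$

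**(b)** *Let $\alpha\le1/2$, $\delta\le c$ and $\sqrt{\ell/(\alpha D)}\le\varepsilon\le c/\ell^5$. If*
$$\Pr[\operatorname{Err}(S)\le\varepsilon]\ge1-\delta,$$
*then $G$ is $(\alpha,\,C\ell^{5/2}\sqrt\varepsilon,\,C\delta)$-robust.*

The proof is in Appendices C and D. No spectral gap, dimension or maximum degree appears. Part (b) is a structure theorem: the success of the sample forces the existence of $G'$.

The converse has three steps. Bessel's inequality shows that, with few exceptions, inserting a node or an edge into the sample leaves it successful. We then show that two nested graphs with close filters at all scales are electrically close. An inserted bottleneck would contradict this, so all bottlenecks are removed with the exceptions.

When $\delta<\alpha^2$, nothing can be deleted and the criterion becomes a formula. Define the *critical rate* $\alpha_c(G)$ as the infimum of those $\alpha_0$ for which
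$$\Pr[\operatorname{Err}(S)>1/\ell]\le N^{-5}\qquad\text{for all }\alpha\in[\alpha_0,1].$$

**Corollary 2 (Critical sampling rate).** *Every graph without isolated nodes satisfies*
$$\frac{c\,\alpha_*(G)}{\log^3N}\le\alpha_c(G)\le C\,\alpha_*(G)\log^4N .$$

## 5 Transferability of Positional Encodings and Graph Transformers

Proofs for this section and the next are in Appendix E.

### 5.1 Eigenvector positional encodings

**Proposition 3.** *Let $L\phi=\lambda\phi$ with $\|\phi\|=1$ and $0<\lambda\le1/2$. For $0<\gamma\le1$, the projection of $\iota\phi$ onto the eigenspaces of $\hat L$ with eigenvalues outside $[(1-\gamma)\lambda,(1+\gamma)\lambda]$ has norm at most $12\operatorname{Err}(S)/\gamma$.*

Only the relative separation of eigenvalues matters, however small $\lambda$ is.

### 5.2 Graph Transformers with convolutional encodings

**Theorem 4 (Transferability of GTs).** *Suppose the average degree of $G$ is at most $\kappa D$. Fix the input features and a finite family $\Theta$ of GTs of depth at most $n$. With probability at least $1-N^{-9}$, every $\Phi\in\Theta$ satisfies*
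$$\Big(\frac1{|S|}\sum_{u\in S}|\Phi_{G[S]}(u)-\Phi_G(u)|^2\Big)^{1/2}\le C'\left(\operatorname{Err}(S)+\sqrt{\frac{\log(N|\Theta|)}{\alpha D}}\right),$$
*where $C'$ depends only on $n,q,\kappa$. For fixed $1$-Lipschitz node losses with values in $[0,1]$, the same bound holds for the difference between the mean losses on $G[S]$ and on $G$.*

One may take $\Theta$ to be all weight settings at a given numerical precision. A minimizer of the loss on the subgraph is then optimal in $\Theta$ on the full graph, up to twice this bound.

## 6 Examples

**Proposition 5.**

1. *If $G$ is vertex-transitive, then $\sigma\le2/D$. If it is also edge-transitive, then $\alpha_*\le2/D$.*
2. *If $G$ is connected and $L$ has spectral gap $\lambda$, then $\sigma\le4/(\lambda D)$ and $\tau\le4/(\lambda D^2)$.*
3. *Let $D\ge2$ and $\gamma\ge1$. If the neighbors of every node induce a graph with algebraic connectivity at least $D/\gamma$, then $\alpha_*\le3\gamma/D$.*

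The third condition is a local form of the connectivity found in geometric graphs. For bounded $\gamma$, it allows sampling down to $\alpha D=\operatorname{polylog}N$, whatever the global structure.

For the two matched cliques of the introduction, the gap is $2/D$. Parts 1 and 2, together with the test signal equal to $\pm1$ on the two cliques, give $\alpha_*\asymp D^{-1/2}$.

The next example shows that the exceptional sets in Definition 3 cannot be omitted.

**Proposition 6 (Larger samples can transfer worse).** *For large even $b$ there is a graph with about $b^{7/2}$ nodes such that:*

- *at $\alpha=b^{-0.9}$, $\operatorname{Err}(S)\le Cb^{-0.05}\log b$ with probability $1-o(1)$;*
- *at $\alpha=b^{-0.6}$, $\operatorname{Err}(S)>c/\log^5b$ with probability at least $c$.*

## 7 Conclusions

Whether filters of all orders transfer from a uniform sample is an electrical property of the graph. It is governed by neighborhood resistances and node leverages, outside a rarely sampled and redundant set. The resulting critical rate can be estimated before training, and above it GTs transfer without a manifold hypothesis.

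## 8 Limitations

The two directions of Theorem 1 match polynomially in accuracy, and they require $\alpha D$ to be at least polylogarithmic. Many benchmark graphs have degrees too small for this. The converse concerns the worst smooth signal, so a particular task may transfer on a graph that is not robust. We give no efficient algorithm for finding the best sets $X,F$. Theorem 4 does not cover attention masks of two or more hops.

## Appendix A. Preliminaries

### A.1 Coordinates and resolvents

Put
$$\beta=\frac1{\alpha D},\qquad \eta_0=\sqrt{\ell\beta},\qquad s_u=\frac{\mathbf 1_{u\in S}}\alpha,\qquad \zeta_u=s_u-1.$$
We also regard $s$ and $\zeta$ as diagonal matrices. The symbol $O(x)$ denotes a quantity of norm at most $Cx$. The results below remain valid for graphs with at most $N$ nodes, with the same $\ell$ and the same probabilities.

Let $U=\iota P$, so that $\operatorname{Err}(S)=\sup_k\|\hat W^kU-UW^k\|$. Matrices of operators are written in the orthonormal coordinates $\sqrt{d_u}f(u)$, and likewise on $G[S]$. Thus $P$ has matrix $A_{uv}=\mathbf 1_{u\sim v}/\sqrt{d_ud_v}$.

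Let $J$ be $\alpha^{-1/2}$ times coordinate restriction to $S$. Then $J^\top J=s$ and $JMJ^\top=\alpha^{-1}M[S]$, where $M[S]$ is a principal submatrix.

The columns $a_v$ of $A$ satisfy $|a_v|^2\le1/D$. Hence
$$d_u(Pg(u))^2\le\frac{\|g\|^2}D,\qquad d_u(LPg(u))^2\le\frac{2\mathcal E(g)}D. \tag{1}$$

The resolvent $R_t=(I+tL)^{-1}$, $t>0$, satisfies
$$R_t=\frac{I+tAR_t}{1+t}=\frac I{1+t}+\frac{tA}{(1+t)^2}+\frac{t^2A^2R_t}{(1+t)^2}. \tag{2}$$
For $Y\subseteq V$, the Schur complement formula gives
$$R_t[Y]=\operatorname{diag}(d_y)^{1/2}\,Q^{-1}\operatorname{diag}(d_y)^{1/2},\qquad f^\top Qf=\min_{\tilde f|_Y=f}\big(\|\tilde f\|^2+t\mathcal E(\tilde f)\big). \tag{3}$$

### A.2 Concentration and decoupling

**Matrix Bernstein inequality** (Tropp, 2012). Let $B_v$ be fixed matrices with at most $N$ rows and columns. Put $m=\max_v\|B_v\|$ and $\nu=\max\{\|\sum B_vB_v^\top\|,\|\sum B_v^\top B_v\|\}$. With probability at least $1-N^{-30}$,
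$$\Big\|\sum_v\zeta_vB_v\Big\|\le C\big(\sqrt{\ell\nu/\alpha}+\ell m/\alpha\big). \tag{4}$$
If the $B_v$ are positive semidefinite, then $\nu\le m\|\sum B_v\|$, and so
$$\Big\|\sum_vs_vB_v\Big\|\le C\Big(\Big\|\sum_vB_v\Big\|+\ell m/\alpha\Big). \tag{5}$$

**Decoupling** (de la Peña & Montgomery-Smith, 1995). Let $Z=\sum h_{u_1\dots u_j}(s_{u_1},\dots,s_{u_j})$, summed over distinct indices, with values in a normed space. Let $Z'$ be the same sum with an independent copy of the sequence $s$ in each argument. Then
$$\Pr[\|Z\|\ge x]\le C_j\Pr[C_j\|Z'\|\ge x]\qquad\text{for all }x>0.$$
We use only $j=2,3$.

## Appendix B. Auxiliary Lemmas

**Lemma 7 (Typical samples).** *Let $\eta_0\le c$. With probability at least $1-N^{-10}$, every $u\in V$ has $(1+O(\eta_0))\alpha d_u$ neighbors in $S$, and the following hold up to $O(\eta_0)$:*
$$U\approx JA,\quad \hat A\approx JAJ^\top,\quad U^\top U\approx A^2,\quad \hat AU\approx UA,\quad \hat A^2\approx UU^\top .$$
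*We call such a sample typical.*

*Proof.* The degree statement is the scalar case of (4). It gives $U=\Lambda JA$ and $JAJ^\top=\Lambda\hat A\Lambda$ for a diagonal matrix $\Lambda=I+O(\eta_0)$. It therefore suffices to show that
$$A\zeta A,\qquad JA\zeta A,\qquad JA\zeta AJ^\top$$
are $O(\eta_0)$. For the first, apply (4) to $B_v=a_va_v^\top$. This also gives $\|JA\|\le2$.

Now let each of $J_1,J_2$ be either $I$ or an independent copy of $J$. Condition on them. By the bounds just proved, we may assume $\|J_iA\|\le2$ and $|J_ia_v|^2\le2/D$ for all $v$. The matrices $B_v=(J_1a_v)(J_2a_v)^\top$ then have $m\le2/D$ and $\nu\le8/D$. Hence $J_1A\zeta AJ_2^\top=O(\eta_0)$.

Since $A$ has zero diagonal, decoupling bounds $JA\zeta A$ and the off-diagonal part of $JA\zeta AJ^\top$. Here we pad matrices with zeros and use that removing a diagonal at most doubles the norm. The diagonal entries of $JA\zeta AJ^\top$ are at most $3\beta$ in absolute value, by the degree statement. ∎

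**Lemma 8 (Filters and resolvents).** *If $G[S]$ is nonempty and has no isolated nodes, then*
$$\sup_t\|\hat R_tU-UR_t\|\le\operatorname{Err}(S)\le C\sup_t\|\hat R_tU-UR_t\|. \tag{6}$$
*If $S$ is typical, then for all $t$, up to $O(\operatorname{Err}(S)+\eta_0)$,*
$$\hat A^2\hat R_t\approx JA^2R_tJ^\top,\qquad \hat R_t-\frac I{1+t}\approx\frac1\alpha\Big(R_t-\frac I{1+t}\Big)[S]. \tag{7}$$

*Proof.* The first inequality holds because $R_t=\sum_k(2t)^k(1+2t)^{-k-1}W^k$ is a convex combination.

For the second, fix $k\ge1$. Let $\Gamma_0$ be the square contour with vertices $0,3,(3\pm3i)/2$, and let $\Gamma=\Gamma_0-1/(2k)$. On $\Gamma_0$ we have $|1-z/2|\le1-c|z|$. Therefore
$$\int_\Gamma|1-z/2|^k\,|dz|\le C/k.$$
The contour $\Gamma$ encloses $[0,2]$, and $|z-\lambda|\ge c(\lambda+1/k)$ for $z\in\Gamma$ and $\lambda\in[0,2]$.

With $T=\hat LU-UL$ we have
$$(z-\hat L)^{-1}U-U(z-L)^{-1}=(z-\hat L)^{-1}T(z-L)^{-1},\qquad \hat R_tU-UR_t=-t\hat R_tTR_t. \tag{8}$$
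On $\Gamma$, $\|(I+kL)(z-L)^{-1}\|\le Ck$, and the same holds for $\hat L$. So the first expression in (8) has norm at most $Ck\|\hat R_kU-UR_k\|$. Cauchy's formula for $(1-z/2)^k$ proves (6).

Finally, Lemma 7 and (6) give $\hat R_t\hat A^2\approx\hat R_tUU^\top\approx UR_tU^\top\approx JA^2R_tJ^\top$. The other half of (7) follows from (2) and $\hat A\approx JAJ^\top$. ∎

**Lemma 9 (Deleting a small set).** *Assume (R1) with $\delta\le1$, and let $\beta\le c$. Extend the matrix $A'$ of $G'$ by zero on $X$, and put $R'_t=(I+t(I-A'))^{-1}$.*

1. *$\|A-A'\|\le C\sqrt\beta$. If $S\subseteq V'$ is typical for $G$, then also $\|J(A-A')\|\le C\sqrt\beta$.*
2. *If (R3) holds with $\theta\le1$, then $\|R_t-R'_t\|\le C(\theta+\sqrt\beta)$ for all $t$.*

*Proof.* Degrees on $V'$ change by a factor $1+O(\beta)$. Thus $|A-A'|\le C\beta A+A_0$ entrywise, where $A_0$ is the part of $A$ on the deleted edges. For $u\in V'$, Cauchy–Schwarz gives
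$$(A_0y)_u^2\le2\beta\sum_{v\sim u}y_v^2/d_v .$$
Summing over $V'$ gives at most $2\beta|y|^2$. Summing with the weights $s_u$ of a typical sample gives at most $4\beta|y|^2$. The rows of $A$ in $X$ satisfy $\|\mathbf 1_XA\|^2\le|X|/D\le\beta$. This proves part 1.

By (2) and the last bound, the rows of $R_t-R_t'$ in $X$ have norm $O(\sqrt\beta)$, and so do the columns. For the block on $V'$, let $\tilde f$ be an energy-minimizing extension of $f$. It satisfies $\tilde f=P\tilde f$ on $X$, so $\|\mathbf 1_X\tilde f\|^2\le\beta\|\tilde f\|^2$. With (R3), this shows that the matrices in (3) for $G$ and $G'$ satisfy
$$Q'\preceq Q\preceq(1+\theta+C\beta)Q'.$$
Inverting proves part 2. ∎

The next lemma is the key to the converse. Close resolvents do not in general imply comparable energies, but they do when one graph contains the other.

**Lemma 10 (Rigidity of nested graphs).** *Let $H$, with node set $Y$, be a subgraph of a graph $H_1$ with at most $N$ nodes. Suppose neither has isolated nodes. Let $\varepsilon<1/2$, and assume that*
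$$\deg_{H_1}(y)\le(1+\varepsilon)\deg_H(y)\quad(y\in Y),\qquad \|R_t^{H_1}[Y]-R_t^H\|\le\varepsilon\quad(t>0).$$
*Then every $f$ on $Y$ satisfies*
$$\min_{\tilde f|_Y=f}\mathcal E_{H_1}(\tilde f)-\mathcal E_H(f)\le2(N^{8\varepsilon}-1)\,\mathcal E_H(f).$$

*Proof.* In the orthonormal coordinates of $H$, let $L_0$ be the matrix of $\mathcal E_H$ and $L_1$ that of $f\mapsto\min\mathcal E_{H_1}(\tilde f)$. Then $0\preceq L_1-L_0\preceq2\varepsilon I$, where the upper bound comes from extending by zero.

By (3), $R_t^{H_1}[Y]\preceq\Lambda(I+tL_1)^{-1}\Lambda$ for a diagonal $\Lambda$ with entries in $[1,\sqrt{1+\varepsilon}]$. Consequently,
$$(I+tL_0)^{-1}-(I+tL_1)^{-1}\preceq2\varepsilon I. \tag{9}$$

Fix $y$ with $y^\top(L_1-L_0)y>0$, and put
$$b=\frac{(L_1-L_0)y}{\sqrt{y^\top(L_1-L_0)y}},\qquad \omega(z)=b^\top(z+L_0)^{-1}b.$$
Cauchy–Schwarz gives $bb^\top\preceq L_1-L_0$. So (9) remains true with $L_0+bb^\top$ in place of $L_1$. With $z=1/t$, the Sherman–Morrison formula turns it into
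$$\frac{-z\,\omega'(z)}{1+\omega(z)}\le2\varepsilon\qquad(z>0). \tag{10}$$
If $b$ had a component in $\ker L_0$, the left side would tend to $1$ as $z\to0$. Hence $b\perp\ker L_0$.

Positive eigenvalues of $L_0$ are at least $N^{-3}$. This follows from the lower bound $1/(\text{diameter}\times\text{volume})$ on the gap of each component (Chung, 1997). Therefore $\omega(0)\le2\omega(N^{-3})$. Integrating (10), and using $\omega(1)\le|b|^2\le2\varepsilon$, gives
$$\log\big(1+\omega(N^{-3})\big)\le2\varepsilon+6\varepsilon\ell\le8\varepsilon\ell.$$
Finally, $y^\top(L_1-L_0)y=(b^\top y)^2\le\omega(0)\,y^\top L_0y$. ∎

## Appendix C. Proof of Theorem 1(a)

We first treat the case in which nothing is deleted.

**Proposition 11.** *If $\max\{\beta,\sigma/\alpha,\tau/\alpha^2\}\le\theta\le c/\ell^2$, then with probability at least $1-2N^{-10}$ the sample is typical and $\operatorname{Err}(S)\le C\ell\sqrt\theta$.*

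*Proof.* Put $\eta=\ell\sqrt\theta\ge\eta_0$ and $T=\hat LU-UL$.

**Step 1: concentration relative to the energy.** We show that, simultaneously for all $g$,
$$|\hat{\mathcal E}(Ug)-\mathcal E(Pg)|\le C\eta\,\mathcal E(g),\qquad \|Tg\|_S\le C\eta\sqrt{\mathcal E(g)}. \tag{11}$$

Work in the Euclidean space of signals modulo $\ker L$, with squared norm $\mathcal E$. For $u\sim v$, let $\varphi_{uv}$ represent the functional $g\mapsto Pg(u)-Pg(v)$. Set $\varphi_{uv}=0$ for other pairs, and put $M_{uv}=\varphi_{uv}\varphi_{uv}^\top$. Then
$$\|M_{uv}\|\le\tau,\qquad\Big\|\sum_vM_{uv}\Big\|\le\sigma,\qquad\Big\|\sum_{u,v}M_{uv}\Big\|\le2.$$
Let $s'$ be an independent copy of $s$, and put $M'_v=\sum_us'_uM_{uv}$. By (5), outside an event of probability $N^{-28}$,
$$\max_v\|M_v'\|\le C(\sigma+\ell\tau/\alpha)\le C\theta\ell\alpha,\qquad\Big\|\sum_vM_v'\Big\|\le C. \tag{12}$$

The form $\hat{\mathcal E}(Ug)-\mathcal E(Pg)$ has matrix $\frac12\sum_{u,v}(\zeta_u+s_u\zeta_v)M_{uv}$. The terms with $\zeta_u$ sum to $O(\eta)$ by (4). The remaining sum decouples to $\sum_v\zeta_vM_v'$, which is $O(\eta)$ by (4) and (12). This proves the first bound in (11).

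For the second, let $\tilde d_u=\sum_{v\sim u}s_v=(1+O(\eta_0))d_u$. For $u\in S$,
$$Tg(u)=\frac1{\tilde d_u}\Big[\sum_v\zeta_v\varphi_{uv}^\top g+(d_u-\tilde d_u)\,ULg(u)\Big].$$
The second term contributes at most $C\eta_0\|Lg\|\le C\eta\sqrt{\mathcal E(g)}$ to the norm. For the first, it suffices to bound the matrix with rows $\sqrt{s_u/d_u}\sum_v\zeta_v\varphi_{uv}^\top$.

This matrix decouples to $\sum_v\zeta_vB_v$, where $B_v$ has rows $\sqrt{s_u'/d_u}\,\varphi_{uv}^\top$. We have
$$B_v^\top B_v\preceq M_v'/D,\qquad B_vB_v^\top\preceq\|M'_v\|\operatorname{diag}_u(\mathbf 1_{u\sim v}/d_u).$$
The diagonal matrices sum over $v$ to $I$. By (12) and $1/D\le\theta\alpha$, we get $\nu\le C\theta\ell\alpha$ and $m\le C\theta\alpha\sqrt\ell$. Now (4) gives the bound $C\eta$.

From here on, assume that $S$ is typical and (11) holds.

**Step 2: splitting signals on the sample.** Let $\mathcal U$ be the span of the eigenvectors of $P$ with eigenvalue above $1/2$. Write a signal on $S$ as $\psi=Uh+r$, with $h\in\mathcal U$ and $r\perp U\mathcal U$. We claim that
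$$\mathcal E(h)+\|r\|_S^2\le C\hat{\mathcal E}(\psi),\qquad\|h\|\le C\|\psi\|_S. \tag{13}$$
The second bound follows from $\|\psi\|_S^2\ge\|Uh\|_S^2\ge(1/4-C\eta)\|h\|^2$.

For the first, Lemma 7 gives $\hat A^3=UAU^\top+O(\eta)$ and $\|U\|\le1+C\eta$. Since $U^\top r\perp\mathcal U$,
$$\langle r,\hat P^3r\rangle_S\le(1/2+C\eta)\|r\|_S^2.$$
As $1-x^3\le3(1-x)$ on $[-1,1]$, it follows that $\hat{\mathcal E}(r)\ge\|r\|_S^2/7$.

By (11), $\hat{\mathcal E}(Uh)\ge(1/4-C\eta)\mathcal E(h)$. Since $Lh\in\mathcal U$, the cross term satisfies
$$|\hat{\mathcal E}(Uh,r)|=|\langle Th,r\rangle_S|\le C\eta\sqrt{\mathcal E(h)}\,\|r\|_S.$$
These three estimates prove (13), because $\eta$ is small.

**Step 3: all scales.** For any $g$,
$$\langle Tg,\psi\rangle_S=\big[\hat{\mathcal E}(Ug,Uh)-\mathcal E(Pg,Ph)\big]-\langle(U^\top U-P^2)Lg,h\rangle+\langle Tg,r\rangle_S .$$
The bilinear form of (11), Lemma 7 and (13) give
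$$|\langle Tg,\psi\rangle_S|\le C\eta\Big(\sqrt{\mathcal E(g)\hat{\mathcal E}(\psi)}+\|Lg\|\,\|\psi\|_S\Big).$$
Take $g=R_tx$ and $\psi=\hat R_ty$ for unit vectors $x,y$. Then $\mathcal E(g)$, $\hat{\mathcal E}(\psi)$ and $\|Lg\|$ are at most $1/t$, and $\|\psi\|_S\le1$. Hence $\|t\hat R_tTR_t\|\le C\eta$ for every $t$. Equations (8) and (6) finish the proof. ∎

*Proof of Theorem 1(a).* We may assume $\delta\le1$. With probability at least $1-\delta$, the sample avoids $X$ and induces no edge of $F$. Then $G[S]=G'[S]$.

The minimum degree of $G'$ is at least $D/2$. Apply Proposition 11 to $G'$ with $2\theta$, and Lemma 7 to $G$. With the stated probability, (6) gives
$$\|\hat R_tJA'-JA'R_t'\|\le C\ell\sqrt\theta\qquad\text{for all }t.$$
By Lemmas 7 and 9, we may replace $JA'$ by $U$ and $R_t'$ by $R_t$ at a cost of $C(\eta_0+\theta+\sqrt\beta)\le C\ell\sqrt\theta$. Now apply (6) for $G$. ∎

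## Appendix D. Proofs of Theorem 1(b) and Corollary 2

**Proposition 12.** *Let $\alpha\le1/2$, $\delta\le c$ and $\eta_0\le\varepsilon\le1/\ell$. If $\Pr[\operatorname{Err}(S)\le\varepsilon]\ge1-\delta$, then some $G'$ satisfies (R1) with $C\delta$ and (R2) with $\theta=C\varepsilon\ell$.*

*Proof.* Call a sample *good* if it is typical and has error at most $\varepsilon$. Let $\mathcal B$ be the event that $S$ is not good, and put $p=\Pr[\mathcal B]\le\delta+N^{-10}$.

**Step 1: the exceptional sets.** Let $p_u=\Pr[\mathcal B\mid u\in S]$ and $p_{uv}=\Pr[\mathcal B\mid u,v\in S]$. The variables
$$\chi_u=\frac{\mathbf 1_{u\in S}-\alpha}{\sqrt{\alpha(1-\alpha)}}$$
and their products over distinct pairs are orthonormal. Bessel's inequality for $\mathbf 1_{\mathcal B}$ gives
$$\alpha\sum_u(p_u-p)^2+\alpha^2\sum_{uv\in E}(p_{uv}-p_u-p_v+p)^2\le p. \tag{14}$$

Let $X_0=\{u:p_u>0.01\}$. Let $F$ consist of the edges $uv$ with $u,v\notin X_0$ and $p_{uv}>0.05$. Let $X$ consist of $X_0$ and all nodes incident to more than $0.01/\alpha$ edges of $F$.

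By (14), $\alpha|X_0|+\alpha^2|F|\le Cp$. Also $|X\setminus X_0|\le200\alpha|F|$, so $\alpha|X|+\alpha^2|F|\le Cp$. This is $O(\delta)$ if $\delta\ge N^{-10}$. Otherwise $Cp<N^{-2}\le\alpha^2$, and both sets are empty. Each remaining node loses at most $|X|+0.01/\alpha\le2/\alpha$ neighbors. This proves (R1).

**Step 2: inserting a node or an edge.** Let $K$ be a single node of $G'$, or the two ends of an edge of $G'$. Let $S_0$ be a sample of $V\setminus K$ at rate $\alpha$, and put $S_1=S_0\cup K$.

The set $S_1$ fails to be good with probability at most $0.05$. The set $S_0$ fails with probability at most $p/(1-\alpha)^2\le4p$. The graph $G[S_1]$ contains a deleted node or edge with probability at most $Cp+0.02$. So with probability at least $0.9$, both samples are good and $G[S_1]=G'[S_1]$.

On this event every node $u$ has at least $\alpha d_u/2$ neighbors in $S_0$. Inserting $K$ therefore changes degrees by a factor at most $1+4\beta$. Applying (7) to both samples gives
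$$\|R_t^{G[S_1]}[S_0]-R_t^{G[S_0]}\|\le C\varepsilon\qquad\text{for all }t.$$
Thus Lemma 10 applies, with factor $2(N^{C\varepsilon}-1)=O(\varepsilon\ell)$.

Fix $f=P'g$ with $\mathcal E'(g)\le1$, where $P'$ is the averaging operator of $G'$. The expected unscaled energy of $f$ on $G'[S_0\cap V']$ is at most $\alpha^2$. By Markov's inequality, with probability at least $0.8$ the event above holds and
$$\min_{\tilde f|_{S_0}=f}\ \sum_{\substack{yz\in E(G'[S_1])\\ \{y,z\}\cap K\ne\emptyset}}(\tilde f(y)-\tilde f(z))^2\le C\varepsilon\ell\alpha^2. \tag{15}$$

For $u\in K$, let $n_u$ be the number of its $G'$-neighbors in $S_0$. Let $Z_u$ be the sum of $f(z)-f(u)$ over those neighbors. On the same event $n_u\ge\alpha d_u/2$. By (1), the sum of $f(z)-f(u)$ over all $G'$-neighbors has square at most $Cd_u/D$.

**Step 3: edges.** Write $\tau'=\tau(G')$, and choose $g$ and $K=\{u,v\}$ attaining it. Every edge difference of $f$ is at most $\sqrt{\tau'}$ in absolute value. Hence
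$$\mathbb EZ_u^2\le C\alpha^2(d_u/D+\tau')+\alpha d_u\tau',$$
and similarly for $v$. By Markov's inequality, some outcome satisfies (15) and
$$|Z_u|/n_u+|Z_v|/n_v\le C\big(1/D+\sqrt{\beta\tau'}\big).$$

The mean of $f$ over the sampled neighbors of $u$ is $\bar f_u=f(u)+Z_u/n_u$. If an extension takes values $a,b$ at $u,v$, the sum in (15) is at least
$$n_u(a-\bar f_u)^2+(a-b)^2+n_v(b-\bar f_v)^2\ge(\bar f_u-\bar f_v)^2/3 .$$
Since $|f(u)-f(v)|=\sqrt{\tau'}$, we obtain
$$\sqrt{\tau'}\le C\big(\alpha\sqrt{\varepsilon\ell}+1/D+\sqrt{\beta\tau'}\big).$$
Absorbing the last term and using $\beta\le\varepsilon$ gives $\tau'\le C\varepsilon\ell\alpha^2$.

**Step 4: nodes.** Write $\sigma'=\sigma(G')$, and choose $g$ and $K=\{u\}$ attaining it. If $\sigma'\le40\tau'/\alpha$, Step 3 gives the claim.

Otherwise, let $\Sigma$ be the sum of $(f(z)-f(u))^2$ over the $G'$-neighbors of $u$ in $S_0$. It has mean $\alpha\sigma'$ and variance at most $\alpha\tau'\sigma'$. By Chebyshev's inequality, $\Sigma\ge\alpha\sigma'/2$ with probability at least $0.9$. Also $\mathbb EZ_u^2\le C\alpha^2d_u/D+\alpha\sigma'$.

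The minimum in (15) equals $\Sigma-Z_u^2/n_u$. Another use of Markov's inequality therefore gives
$$\alpha\sigma'/2-C(\alpha/D+\beta\alpha\sigma')\le C\varepsilon\ell\alpha^2 .$$
Hence $\sigma'\le C\varepsilon\ell\alpha$. ∎

*Proof of Theorem 1(b).* Take $G'$ from Proposition 12. It remains to prove (R3). By Proposition 11, a sample of $G'$ is typical and has error at most
$$\varepsilon_1=C\ell^{3/2}\sqrt\varepsilon$$
with probability at least $1-2N^{-10}$. So with probability at least $0.9$, we have $G[S]=G'[S]$ and (7) holds for both graphs. On that event,
$$\|J(A^2R_t-A'^2R_t')J^\top\|\le C\varepsilon_1\qquad\text{for all }t. \tag{16}$$

Fix $t$ and a unit vector $y$. We have $\mathbb E|Jy|^2=1$ and $\mathbb E(|A\zeta y|^2+|A'\zeta y|^2)\le C\beta$. Choose an outcome for which (16) holds and both quantities are at most ten times their expectations. Then
$$(Jy)^\top JA^2R_tJ^\top(Jy)=(Asy)^\top R_t(Asy)=y^\top A^2R_ty+O(\sqrt\beta),$$
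and likewise for $G'$. Thus $|y^\top(A^2R_t-A'^2R'_t)y|\le C\varepsilon_1$.

This conclusion is deterministic and holds for every $t$ and $y$. By (2) and Lemma 9(1), $\|R_t-R_t'\|\le C\varepsilon_1$ for all $t$. Apply Lemma 10 to $G'\subseteq G$. Since $\varepsilon\le c/\ell^5$, the product $\varepsilon_1\ell$ is small, and (R3) holds with $\theta=C\varepsilon_1\ell=O(\ell^{5/2}\sqrt\varepsilon)$. This also dominates the parameter $C\varepsilon\ell$ in (R2). ∎

*Proof of Corollary 2.* For $\alpha\ge\alpha_*$, the graph is $(\alpha,\alpha_*/\alpha,0)$-robust. Theorem 1(a) gives error at most $1/\ell$ once $\alpha\ge C\ell^4\alpha_*$. Since the error vanishes at $\alpha=1$, the upper bound follows in all cases.

At rate $1/(2D)$, a node of degree $D$ is sampled and isolated with probability at least $1/(4N)$. Hence $\alpha_c\ge1/(2D)$.

Put $\alpha=2\ell^3\alpha_c$. If $\alpha>1/2$, then $\alpha_*\le1<2\alpha$. Otherwise $\eta_0\le1/\ell$, and Proposition 12 applies with $\varepsilon=1/\ell$ and $\delta=N^{-5}$. Because $C\delta<\alpha^2$, nothing is deleted. So $\sigma\le C\alpha$ and $\tau\le C\alpha^2$. In both cases $\alpha_*\le C\alpha$. ∎

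## Appendix E. Proofs for Sections 5 and 6

### E.1 Proof of Proposition 3

Take $t=1/\lambda$. Since $U\phi=(1-\lambda)\iota\phi$, (6) gives $\|(\hat R_t-\tfrac12)\iota\phi\|_S\le2\operatorname{Err}(S)$. For every $\mu\ge0$ outside the stated interval, $|(1+\mu/\lambda)^{-1}-\tfrac12|\ge\gamma/6$. Expanding $\iota\phi$ in eigenvectors of $\hat L$ proves the claim. ∎

### E.2 Proof of Theorem 4

Put $\varepsilon_\Theta=\sqrt{\log(N|\Theta|)/(\alpha D)}$. Outputs and losses are bounded, so we may assume that $\varepsilon_\Theta$ is small.

The hidden features of each network on $G$ are deterministic and bounded. Consider their neighborhood means, the averages forming the numerator and denominator of each attention layer, and the mean loss. By the scalar Bernstein inequality and a union bound, restricting all these averages to $S$ changes each by at most $C'\varepsilon_\Theta$. With the stated probability this holds, $S$ is typical, and $|S|\ge\alpha N/2$. The assumption on the average degree then gives, for every $e$ on $S$,
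$$\Big(\frac1{|S|}\sum_{u\in S}e(u)^2\Big)^{1/2}\le C'\frac{\|e\|_S}{\|\mathbf 1\|},\qquad\|\mathbf 1\|_S\le2\|\mathbf 1\|. \tag{17}$$

**Consistency.** Feed a layer on $G[S]$ the restriction of its true input on $G$. The identity $W^k=2^{-k}I+\sum_{j<k}2^{j-k}W^jP$ gives, for every signal $x$,
$$\|\hat W^k\iota x-\iota W^kx\|_S\le\|\hat P\iota x-\iota Px\|_S+\operatorname{Err}(S)\|x\|.$$
So a convolutional layer makes an error of at most $C'(\varepsilon_\Theta+\operatorname{Err}(S))\|\mathbf 1\|$. An attention layer makes a pointwise error of at most $C'\varepsilon_\Theta$, because its averaged denominator is at least $e^{-\kappa^2}$.

**Stability.** A convolution on $G[S]$ is $\kappa$-Lipschitz in $\|\cdot\|_S$. For attention, let $e(u)$ be the distance between two inputs at $u$. The exponential weights are Lipschitz and lie in $[e^{-\kappa^2},e^{\kappa^2}]$. The outputs at $u$ therefore differ by at most $C'$ times the sum of $e(u)$ and the mean of $e$ over the attended nodes. For neighborhood attention this mean is $\hat Pe(u)$. For dense attention it is controlled by (17). Thus every layer is $C'$-Lipschitz.

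Induction over the layers and (17) prove the output bound. The loss bound follows from the Lipschitz property and the concentration of the mean loss. ∎

### E.3 Proof of Proposition 5

1. In the notation of Appendix C, $\sum_{uv\in E}M_{uv}$ is the matrix of $\mathcal E(Pg)$ relative to $\mathcal E(g)$. Hence $\sum_{uv\in E}|\varphi_{uv}|^2\le\operatorname{tr}P^2=N/D$. By vertex-transitivity, the sum over the edges at each node is at most $2/D$, and this sum bounds $\sigma$. With edge-transitivity, each term is at most $2/D^2$.

2. We may take $g\perp\mathbf 1$, so that $\|g\|^2\le1/\lambda$. The bound on $\tau$ follows from (1). Also,
$$\sum_{v\sim u}(Pg(u)-Pg(v))^2\le2d_u(Pg(u))^2+2\|Pg\|^2/D\le4\|g\|^2/D.$$

3. The hypothesis gives $\sum_{v\sim u}(f(v)-Pf(u))^2\le(\gamma/D)\mathcal E(f)$ for all $f$. Let $\mathcal E(g)\le1$ and $f=Pg$. By (1),
$$\sum_{v\sim u}(f(v)-f(u))^2=\sum_{v\sim u}(f(v)-Pf(u))^2+d_u(Lf(u))^2\le(\gamma+2)/D.$$
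Algebraic connectivity is at most twice the minimum degree (Fiedler, 1973). So adjacent nodes $u,v$ have at least $D/(2\gamma)$ common neighbors $z$. Summing
$$(Pg(u)-Pg(v))^2\le2(g(z)-Pg(u))^2+2(g(z)-Pg(v))^2$$
over them gives $\tau\le8\gamma^2/D^2$. ∎

### E.4 Proof of Proposition 6

Arrange $b$ groups of $b$ nodes in a cycle, and join consecutive groups completely. Add one chord between nodes in opposite groups. Let $G$ consist of $\lceil b^{3/2}\rceil$ disjoint copies of this graph. Then $D=2b$.

For $\alpha=b^{-0.9}$, delete all chords. This gives (R1) with $\delta=O(b^{-0.3})$. The remaining graph is vertex- and edge-transitive, so Proposition 5 gives (R2) with $\theta=b^{-0.1}$. Spreading a unit flow evenly through the groups shows that the resistance in $G'$ between the ends of a chord is at most $3/b$. Hence $\mathcal E\le(1+3/b)\mathcal E'$, which gives (R3). Theorem 1(a) proves the first claim.

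For $\alpha=b^{-0.6}$, a deletion satisfying (R1) with $\delta\le1$ affects at most $b^{0.6}+b^{1.2}$ copies. Some copy is therefore intact. On it, let $g$ be the cyclic distance from the group containing one end of the chord. Then $\mathcal E(g)\le2b^3$, while $Pg$ differs by at least $b/2-4$ across the chord. Thus $\tau(G')\ge c/b\gg\alpha^2$ for every such deletion. Theorem 1(b), with $\varepsilon=c/\ell^5$ and a small constant $\delta$, proves the second claim. ∎
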